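# Weak Tasks Saturate Empirical Risk Minimization with a Shared Preprocessor

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Tasks that all depend on a single feature are about as closely related as tasks can be, and one would hope to learn many of them at the parametric rate. In Maurer's model [7], the tasks share a preprocessor of Hilbert-Schmidt norm at most $t$, and each task applies its own linear classifier of norm at most one. Tewari [13] bounds the excess risk of empirical risk minimization in this model by the fixed point of a Rademacher average localized at the best predictor (his Corollary 5). He then estimates this average by moving it to the origin (his Lemma 6), which removes all dependence on the target. The explicit bounds of Maurer and Pontil [8] and of Yousefi et al. [16] are also uniform over targets. With $n$ examples for each of $m$ tasks and covariance eigenvalues of order $j^{-\alpha}$, the localized estimates give the rate $n^{-\alpha/(\alpha+1)}$. They do not say how much better the estimator does at a favorable target.

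We answer this question for smooth, strongly convex losses, noisy labels, and tasks with a common covariance whose eigenvalues have order $j^{-\alpha}$, $\alpha>1$. We also require that a fixed fraction of the tasks be *weak*, for instance by being shrunken copies of other tasks. For large $n$, Theorem 7 determines the excess risk up to constants at every such nonzero target, simultaneously for all radii $t$ below a fixed bound. Under these assumptions it has three consequences.

1. The fixed point in Tewari's Corollary 5 cannot be replaced by anything of smaller order, at any such target in the class (Corollary 9).

2. The estimator saturates. If the weak tasks are shrunken copies or combinations of other tasks, then however simple the target is and however $t$ is tuned, the excess risk is at least a constant times
$$s_{n,m}=n^{-\frac{2\alpha+2}{2\alpha+3}}+(mn^{\alpha})^{-\frac{2}{2\alpha+1}}. \tag{1}$$
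This rate is attained by tasks that share one feature (Corollary 8).

3. On those same tasks, a trace norm constraint of the right radius achieves $1/n+(nm)^{-2\alpha/(2\alpha+1)}$ (Proposition 10). For $m\ge n$ it beats every tuning of $t$ by a factor of order $n^{1/(2\alpha+3)}$. The two constraints differ only in whether the maximum or the mean of the squared classifier norms is bounded.

The reason is as follows. Shrinking the target by $r$ frees an amount of order $r$ of the budget $\|T\|_{HS}^2$. This pays for new directions of amplitude $\sqrt r$, and the weak tasks have room in their unit balls to fit noise along them. The main step in the converse is Lemma 2, which shows that all predictors near the target have little freedom outside one common low-dimensional subspace.

Saturation is known for kernel ridge regression, at the rate $n^{-2\alpha/(2\alpha+1)}$ (Li, Zhang and Lin [6]; see [10] for vector outputs). Those proofs use a closed form for the estimator, which is unavailable once the preprocessor is learned. We follow instead Chatterjee's idea [3] of reading the risk of a constrained estimator from the local width of the constraint set. Such widths were computed for ellipsoids in [15]. Maurer's class is a ball in one of the local max norms of [4]. For the related max norm, [2] gives minimax lower bounds, which concern the worst target rather than each target. The adaptivity of the trace norm to low rank is well known [1, 11].

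Let $H$ be a separable real Hilbert space. Task $l\in\{1,\dots,m\}$ is a random pair $(x^l,y^l)$ with $\|x^l\|\le1$ and $y^l\in\{+1,-1\}$. We observe $n$ copies $(x_i^l,y_i^l)$ of each pair, and all $nm$ observations are independent. We write a multi-classifier as $W=(w_1,\dots,w_m)\in H^m$ and study the largest class allowed in [13],
$$K_t=\{(Tv_1,\dots,Tv_m): T=T^*,\ \|T\|_{HS}\le t,\ \max_l\|v_l\|\le1\}.$$
The risk and the empirical risk are
$$R(W)=\frac1m\sum_l\mathbb E\,\phi(\langle w_l,x^l\rangle,y^l),\qquad \hat R(W)=\frac1{mn}\sum_{l,i}\phi(\langle w_l,x_i^l\rangle,y_i^l),$$
and $\hat W_t$ denotes any minimizer of $\hat R$ over $K_t$. Fix $\tau\ge1$. Throughout, $0\le t\le\tau$.

**Assumption 1** On $[-\tau,\tau]$, the loss is twice differentiable in its first argument, with $|\phi'|\le L$ and $0<2\mu\le\phi''\le2\beta$.

**Assumption 2** All tasks have the same operator $\Sigma=\mathbb E\,x^l\otimes x^l$. It has an orthonormal eigenbasis $(e_j)$ with non-increasing eigenvalues satisfying $a_1j^{-\alpha}\le\lambda_j\le a_2j^{-\alpha}$, where $a_1>0$ and $\alpha>1$.

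Define
$$\langle U,W\rangle=\frac1m\sum_l\langle u_l,w_l\rangle,\qquad\|W\|_\Sigma^2=\frac1m\sum_l\langle w_l,\Sigma w_l\rangle,\qquad\|W\|_n^2=\frac1{mn}\sum_{l,i}\langle w_l,x_i^l\rangle^2 .$$

**Assumption 3** There is a target $W^*$ with $\max_l\|w_l^*\|\le\tau$ and $\|W^*\|_\Sigma\ge b>0$, whose residuals $\eta^l=-\phi'(\langle w_l^*,x^l\rangle,y^l)$ satisfy $\mathbb E[\eta^lx^l]=0$ and $\mathbb E[(\eta^l)^2\mid x^l]\ge b^2$.

The squared and logistic losses satisfy Assumption 1. Put $\Delta=W-W^*$ and $\xi_l=\frac1n\sum_i\eta_i^lx_i^l$. If $\max_l\|w_l\|\le\tau$, Taylor's theorem gives
$$\mu\|\Delta\|_n^2\le\hat R(W)-\hat R(W^*)+\langle\xi,\Delta\rangle\le\beta\|\Delta\|_n^2, \tag{2}$$
$$\mu\|\Delta\|_\Sigma^2\le R(W)-R(W^*)\le\beta\|\Delta\|_\Sigma^2. \tag{3}$$
We measure excess risk against $W^*$, so that different radii can be compared. When $W^*\in K_t$, this is the excess risk of [13].

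Fix $\varepsilon\in(0,1/2]$. We say that $W^*$ *has weak tasks at radius $t$* if there is a set $J$ of at least $\varepsilon m$ tasks for which one of the following holds.

(a) For each $l\in J$ we have $w_l^*=\sum_kc_{lk}w_k^*$ with $\sum_k|c_{lk}|\le1-\varepsilon$, and for each $k$ we have $\sum_{l\in J}|c_{lk}|\le1/\varepsilon$.

(b) We have $W^*=(Tv_1,\dots,Tv_m)$ as in the definition of $K_t$, with $\|v_l\|\le1-\varepsilon$ for all $l\in J$.

Condition (a) does not involve $t$. It holds if the tasks in $J$ have $w_l^*=0$, or are half-strength copies of distinct other tasks. Some such hypothesis is necessary for saturation, as Proposition 10 shows. Our lower bounds concern empirical risk minimization over $K_t$. They make no claim about other learners or about subclasses of $K_t$.

A positive semidefinite operator $D$ *covers* a vector $w$ if $\langle w,a\rangle^2\le\langle a,Da\rangle$ for all $a\in H$. Equivalently, $w=D^{1/2}v$ with $\|v\|\le1$. It covers $W$ if it covers every $w_l$. This condition is jointly convex in $(W,D)$. Let $\gamma(W)^2$ be the least trace of an operator covering $W$. Then $\gamma$ is a norm, $K_t=\{\gamma\le t\}$, and
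$$\|W\|_\Sigma\le\max_l\|w_l\|\le\gamma(W)\le\Big(\sum_l\|w_l\|^2\Big)^{1/2}.$$
In particular $K_t$ is weakly compact, so the minima over predictors below are attained.

Let $\mathcal B(r)=\{W:\|W-W^*\|_\Sigma\le r\}$ and $V_t(r)=K_t\cap\mathcal B(r)$. Let $d_t$ be the $\|\cdot\|_\Sigma$-distance from $W^*$ to $K_t$. The budget that can be freed within distance $r$ of the target is
$$\delta_t(r)=t^2-\min_{W\in\mathcal B(r)}\gamma(W)^2 .$$
This function is concave and non-decreasing, and $\delta_t(d_t)\ge0$. The amount of noise that a budget $\delta\ge0$ can fit will turn out to be
$$\rho(\delta)=\frac1n\max\left\{(n\delta)^{\frac1{\alpha+2}},\ (n\delta/m)^{\frac1{\alpha+1}}\right\}. \tag{4}$$
The critical radius is
$$r_t=\min\{r>0:\ r\ge2d_t,\ \rho(\delta_t(r))\le r^2\}. \tag{5}$$

The symbols $c,C,n_0$ denote positive constants that may change from line to line. They depend only on $\tau,L,\mu,\beta,\alpha,a_1,a_2,b,\varepsilon$, and never on $n$, $m$ or $t$.

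## 2 Results for the Empirical Minimizer

Assumptions 1–3 are in force throughout.

**Lemma 1.** *If $r\ge u\ge2d_t$ and $u>0$, then $\rho(\delta_t(r))\le(2r/u)^{1/2}\rho(\delta_t(u))$. Moreover, $r_t$ is well defined and $r_t^2\ge c\,s_{n,m}$.*

*Proof.* Concavity and $\delta_t(d_t)\ge0$ give
$$\delta_t(u)\ge\frac{u-d_t}{r-d_t}\,\delta_t(r)\ge\frac u{2r}\,\delta_t(r).$$
Both exponents in (4) are less than $1/2$, which proves the first claim.

Now let $r>0$ and $2d_t\le r\le b$, and take $W\in V_t(r/2)$. Then $\|W\|_\Sigma\ge b/2$, so $p=r/(2\|W\|_\Sigma)\le1$. Since $(1-p)W\in\mathcal B(r)$,
$$\delta_t(r)\ge\big(1-(1-p)^2\big)\gamma(W)^2\ge p\|W\|_\Sigma^2\ge br/4 .$$
Hence every $r$ in the set in (5) either exceeds $b$ or satisfies $r^2\ge\rho(br/4)$. Solving this inequality for each of the two terms in (4) gives $r^2\ge c\,s_{n,m}$. The set is nonempty because $\delta_t\le t^2$, and closed because $\delta_t$ is continuous on $(0,\infty)$. □

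The next lemma does not use the rate of decay of the eigenvalues, or any structure of the target.

**Lemma 2.** *Let $r>0$, $r\ge d_t$ and $\delta=\delta_t(3r)$. There is an orthogonal projection $P$ on $H$, of finite rank $N$, such that*
$$r^2\sum_{j\le N}\lambda_j^{-1}\le2\delta\qquad\text{and}\qquad\gamma((I-P)W)^2\le2\delta\quad\text{for all }W\in V_t(r).$$

*Proof.* Choose $q$ with $t^2\lambda_{q+1}\le r^2$. Let $P_q$ be the projection onto $H_q=\mathrm{span}(e_1,\dots,e_q)$, and let $\Lambda$ be the operator $r^2\Sigma^{-1}$ on $H_q$. Let $\mathcal D$ be the set of operators of trace at most $t^2$ that cover some element of $V_t(r)$. This set is convex.

Suppose that $D\in\mathcal D$ covers $W\in V_t(r)$. Put $D_q=P_qDP_q$, and let $G=(D_q-\Lambda)_+$ be the positive part on $H_q$. Then $G+\Lambda\succeq D_q$ covers $P_qW$. So the vectors $z_l=(G+\Lambda)^{-1}P_qw_l$ satisfy $\langle z_l,(G+\Lambda)z_l\rangle\le1$.

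By the Cauchy-Schwarz inequality, $G$ covers $W'=(Gz_1,\dots,Gz_m)$. Also $P_qw_l-Gz_l=\Lambda z_l$, and
$$\langle\Lambda z_l,\Sigma\Lambda z_l\rangle=r^2\langle z_l,\Lambda z_l\rangle\le r^2 .$$
Thus $\|W'-P_qW\|_\Sigma\le r$. The choice of $q$ gives $\|P_qW-W\|_\Sigma\le r$, so $W'\in\mathcal B(3r)$. It follows that
$$t^2-\delta\le\operatorname{tr}G=\max_{0\preceq Y\preceq I}\operatorname{tr}\big(Y(D_q-\Lambda)\big),$$
where $Y$ ranges over operators on $H_q$.

The function being maximized is affine in each of $Y$ and $D_q$. Both range over bounded convex sets in finite dimension, and the set of $Y$ is compact. By the minimax theorem, a single $Y$ gives a value of at least $t^2-\delta$ for all $D\in\mathcal D$. Extending this $Y$ by zero to $H$ and using $\operatorname{tr}D\le t^2$, we get
$$\operatorname{tr}((I-Y)D)+\operatorname{tr}(Y\Lambda)\le\delta\qquad\text{for all }D\in\mathcal D .$$

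Let $P$ be the spectral projection of $Y$ for the interval $[1/2,1]$. Then $I-P\preceq2(I-Y)$ and $P\preceq2Y$. If $D\in\mathcal D$ covers $W$, then $(I-P)D(I-P)$ covers $(I-P)W$ and has trace at most $2\delta$. Finally $\operatorname{tr}(P\Lambda)\le2\delta$, and $\operatorname{tr}(P\Lambda)$ is at least the sum of the $N$ smallest eigenvalues of $\Lambda$. □

Call a random element $\zeta$ of $H^m$ *admissible* if its components are independent and centered, with $\mathbb E\langle\zeta_l,a\rangle^2\le\langle a,\Sigma a\rangle/n$ for all $a$. Define the width of a set $\mathcal C\subseteq H^m$ by
$$\omega(\mathcal C)=\sup_{\zeta\text{ admissible}}\ \mathbb E\sup_{W\in\mathcal C}\langle\zeta,W\rangle .$$
Translating $\mathcal C$ does not change its width.

**Lemma 3.** *Let $r>0$, $r\ge d_t$ and $\rho=\rho(\delta_t(3r))$. For every $A\ge1$,*
$$\omega(V_t(r))\le C\left(r\sqrt{A\rho+1/n}+A^{-(\alpha-1)/2}\rho\right).$$

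*Proof.* Write $\delta=\delta_t(3r)$. Appendix A deduces from Lemma 2 that, for every integer $h\ge1$,
$$\omega(V_t(r))\le C\left(r\sqrt{\frac hn}+\sqrt{\frac{\delta\lambda_{h+1}}n}+\sqrt{\frac{\delta}{nm}\sum_{j>h}\lambda_j}\right). \tag{6}$$
Take $h=\lfloor An\rho\rfloor+1$. By (4), we have $n\delta\le(n\rho)^{\alpha+2}$ and $n\delta/m\le(n\rho)^{\alpha+1}$. The last two terms of (6) are therefore at most $CA^{-\alpha/2}\rho$ and $CA^{-(\alpha-1)/2}\rho$. □

To control both terms of (2), put
$$Z(\mathcal C)=\sup_{W\in\mathcal C}\Big(|\langle\xi,\Delta\rangle|+\big|\|\Delta\|_n^2-\|\Delta\|_\Sigma^2\big|\Big).$$

**Lemma 4.** *Let $\mathcal C\subseteq\mathcal B(r)$ be a nonempty set on which $\max_l\|w_l\|\le\tau$. For $x>0$, with probability at least $1-4e^{-x}$,*
$$Z(\mathcal C)\le C\left(\omega(\mathcal C)+r\sqrt{\frac x{nm}}+\frac x{nm}\right). \tag{7}$$
*Moreover, for $n\ge n_0$, the following holds with probability at least $1-4/n$. For all $t\le\tau$, all $r\ge\max\{d_t,\sqrt{(\log n)/n}\}$ and all $A\ge1$,*
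$$Z(V_t(r))\le C\left(r\sqrt{A\bar\rho}+A^{-(\alpha-1)/2}\bar\rho\right),\qquad\bar\rho=\rho(\delta_t(6r))+\frac{\log n}n. \tag{8}$$

*Proof.* We use Talagrand's inequality in the form of [16, Theorem 1]. Consider a class of tuples $(f_1,\dots,f_m)$ with $|f_l|\le B$ and $\frac1m\sum_l\mathbb Ef_l^2\le v$. Let $\mathfrak R$ be its Rademacher average, with $nm$ independent signs and normalization $1/(nm)$. Then each one-sided supremum of the difference between empirical and true means is, with probability at least $1-e^{-x}$, at most a universal constant times
$$\mathfrak R+\sqrt{vx/(nm)}+Bx/(nm).$$

For $f_l=\eta^l\langle\Delta_l,x^l\rangle$, we have $B\le2\tau L$, $v\le L^2r^2$ and $\mathfrak R\le L\,\omega(\mathcal C)$. For $f_l=\langle\Delta_l,x^l\rangle^2$, we have $B\le4\tau^2$ and $v\le4\tau^2r^2$, and the contraction principle [5, Theorem 4.12] gives $\mathfrak R\le4\tau\,\omega(\mathcal C)$. This proves (7).

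Apply (7) with $x=3\log n$ to the nonempty sets $V_{t'}(r')$ on a grid. Here $t'^2$ runs through the multiples of $\tau^2/n$ in $[0,\tau^2]$, and $r'$ runs through $n^{-1/2},2n^{-1/2},4n^{-1/2},\dots$ up to the first value above $2\tau$. There are at most $n^2$ such pairs.

Since $K_t\subseteq\mathcal B(2\tau)$, each $V_t(r)$ in the statement lies in a grid set with $t'^2\le t^2+\tau^2/n$ and $r'\le2r$. Then $\delta_{t'}(3r')\le\delta_t(6r)+\tau^2/n$. The function $\rho$ is subadditive and $\rho(\tau^2/n)\le\tau/n$, so Lemma 3 gives (8). The last two terms of (7) are absorbed because $r^2\ge(\log n)/n$. □

The next two lemmas build a predictor in $K_t$ that fits the noise well. The first shows that the weak tasks can spend the freed budget.

**Lemma 5.** *Suppose that $W^*$ has weak tasks $J$ at radius $t$. Let $u\ge d_t$ and $\delta=\delta_t(u)$. There is $W^1\in V_t(2u/\varepsilon)$ such that $W^1+U\in K_t$ whenever $U$ vanishes outside $J$ and $\gamma(U)^2\le\varepsilon\delta/4$.*

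*Proof.* Take $W^0\in\mathcal B(u)$ covered by an operator $D_0$ of trace $t^2-\delta$. We construct $W^1$ and a cover $D_1$ of it such that $\operatorname{tr}D_1\le t^2-\delta/2$ and $(1-\varepsilon/2)D_1$ covers $w_l^1$ for every $l\in J$.

In case (a), set $D_1=D_0$. Put $w_l^1=\sum_kc_{lk}w_k^0$ for $l\in J$, and $w_l^1=w_l^0$ otherwise. For $l\in J$, the operator $(1-\varepsilon)^2D_0$ covers $w_l^1$, and $w_l^1-w_l^*=\sum_kc_{lk}(w_k^0-w_k^*)$. The Cauchy-Schwarz inequality and the two bounds on the coefficients give $\|W^1-W^*\|_\Sigma^2\le(1+1/\varepsilon)u^2$.

In case (b), set $W^1=(W^0+W^*)/2$ and $D_1=(D_0+T^2)/2$. Then $W^1\in\mathcal B(u)$, and $D_1$ covers $W^1$. For $l\in J$,
$$\langle w_l^1,a\rangle^2\le\tfrac14\big(\langle a,D_0a\rangle^{1/2}+(1-\varepsilon)\|Ta\|\big)^2\le\frac{1+(1-\varepsilon)^2}2\,\langle a,D_1a\rangle\le(1-\varepsilon/2)\langle a,D_1a\rangle .$$

Now let $D_U$ be a cover of $U$ of least trace. The inequality $(p+q)^2\le p^2/(1-\varepsilon/2)+2q^2/\varepsilon$ shows that $D_1+(2/\varepsilon)D_U$ covers $W^1+U$. Its trace is at most $t^2$. □

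**Lemma 6.** *There are constants $c_1,C>0$ such that, for each $k_0\ge1$, the following holds with probability at least $1-C/k_0$. For every set $J$ of at least $\varepsilon m$ tasks and every $\delta\le\tau^2$ with $n\rho(\delta)\ge2k_0$, there is $U$ vanishing outside $J$ such that*
$$\gamma(U)^2\le\varepsilon\delta/4,\qquad\langle\xi,U\rangle-2\beta\|U\|_n^2\ge c_1\rho(\delta).$$

*Proof.* Let $k$ be a power of two with $k_0\le k\le(\tau^2n)^{1/(\alpha+1)}$, so that $n\lambda_k\ge ck$. For a fixed task $l$, define
$$z_i=\big(\lambda_j^{-1/2}\langle x_i^l,e_j\rangle\big)_{j\le k},\qquad g_l=\frac1n\sum_i\eta_i^lz_i,\qquad S_l=\frac1n\sum_iz_iz_i^\top .$$
Call the task *good* if $b^2k/(2n)\le\|g_l\|^2\le2L^2k/n$ and $\|S_l\|\le2$.

We have $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le1/\lambda_k$. The vectors $\eta_i^lz_i$ are centered, and their covariance $Q$ satisfies $b^2I\preceq Q\preceq L^2I$. Hence $\mathbb E\|g_l\|^2\in[b^2k/n,\,L^2k/n]$. Expanding the square gives
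$$\operatorname{var}\|g_l\|^2\le\frac{\mathbb E\|\eta_1^lz_1\|^4}{n^3}+\frac{2\operatorname{tr}Q^2}{n^2}\le\frac{L^4k}{n^2}\Big(\frac1{n\lambda_k}+2\Big)\le\frac{Ck}{n^2}.$$
By Chebyshev's inequality, the condition on $g_l$ fails with probability at most $C/k$.

The matrix Chernoff bound [14, Theorem 1.1] concerns a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $B$. If the sum has mean $I$, its norm exceeds $2$ with probability at most $k(e/4)^{1/B}$. Here $B=1/(n\lambda_k)$, so this probability is also at most $C/k$.

By Markov's inequality and a union bound over $k$, with probability at least $1-C/k_0$ at most $\varepsilon m/2$ tasks are bad for each $k$. We work on this event.

Given $J$ and $\delta$, let $k$ be the largest power of two not exceeding $n\rho(\delta)$. It lies in the range above, and (4) gives $k^{\alpha+1}\min\{k,m\}\le n\delta$. With a constant $p>0$ to be chosen, set
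$$u_l=p\sum_{j\le k}\lambda_j^{-1/2}g_{lj}\,e_j$$
for the good tasks in $J$, and $u_l=0$ for all others. These vectors span a space of dimension at most $\min\{k,m\}$. The projection onto that space, multiplied by $\max_l\|u_l\|^2$, covers $U$. Therefore
$$\gamma(U)^2\le\min\{k,m\}\,\frac{2p^2L^2k}{n\lambda_k}\le\frac{2p^2L^2}{a_1}\,\delta .$$
Choose $p\le1/(8\beta)$ small enough that this is at most $\varepsilon\delta/4$.

Each good task in $J$ contributes to $m(\langle\xi,U\rangle-2\beta\|U\|_n^2)$ the amount
$$p\|g_l\|^2-2\beta p^2\langle g_l,S_lg_l\rangle\ge\frac p2\|g_l\|^2\ge\frac{pb^2k}{4n}.$$
There are at least $\varepsilon m/2$ such tasks, and $k\ge n\rho(\delta)/2$. □

**Theorem 7.** *Under Assumptions 1–3, let $n\ge n_0$ and $m\ge1$. With probability at least $1-Cn^{-1/(2\alpha+3)}$, the following hold simultaneously for all $t\in[0,\tau]$ and all empirical minimizers $\hat W_t$. First,*
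$$R(\hat W_t)-R(W^*)\le Cr_t^2 .$$
*Second, if $W^*$ has weak tasks at radius $t$, then*
$$R(\hat W_t)-R(W^*)\ge c\,r_t^2 .$$

*Proof.* By (3), it suffices to compare $\|\hat W_t-W^*\|_\Sigma$ with $r_t$. We work on the event of (8) and on that of Lemma 6, with $k_0$ chosen below. By Lemma 1, $r_t^2$ exceeds any fixed multiple of $(\log n)/n$ once $n\ge n_0$.

*Upper bound.* We begin with an observation that will be used again. Let $\mathcal C$ be a convex set on which $\max_l\|w_l\|\le\tau$, and let $W^\circ\in\mathcal C$ be at distance $d\le r$ from $W^*$. Suppose that a minimizer of $\hat R$ over $\mathcal C$ lies outside $\mathcal B(r)$. The segment joining it to $W^\circ$ contains a point $W$ with $\|\Delta\|_\Sigma=r$, and convexity gives $\hat R(W)\le\hat R(W^\circ)$. Applying (2) to both points yields
$$\mu r^2\le\beta d^2+(2+\mu+\beta)\,Z(\mathcal C\cap\mathcal B(r)). \tag{9}$$

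Take $\mathcal C=K_t$, $d=d_t\le r_t/2$ and $r=\Theta r_t$ with $\Theta\ge1$. By Lemma 1 and (5), the quantity $\bar\rho$ in (8) is at most $C\Theta^{1/2}r_t^2$. Taking $A=1$ gives $Z(V_t(r))\le C\Theta^{5/4}r_t^2$. So (9) is false for a large enough constant $\Theta$, and $\hat W_t\in\mathcal B(\Theta r_t)$.

*Lower bound.* Let $u=\theta r_t$, where $\theta\le1/2$ is a small constant. Until $\theta$ is fixed, no constant $C$ depends on it. Suppose for a contradiction that $\hat W_t\in\mathcal B(u/2)$. Then $2d_t\le u$. Put $\delta=\delta_t(u)$ and $\rho=\rho(\delta)$.

The radius $r_t/2$ is at least $2d_t$ and less than $r_t$, so (5) gives $\rho(\delta_t(r_t/2))>r_t^2/4$. By Lemma 1,
$$\rho\ge\theta^{1/2}r_t^2/4,\qquad\text{that is,}\qquad u^2\le4\theta^{3/2}\rho. \tag{10}$$

Let $Z=Z(V_t(2u/\varepsilon))$. For $n\ge n_0(\theta)$ we have $(\log n)/n\le u^2$. Lemma 1 and (10) then show that $\bar\rho\le C\rho$ in (8). Taking $A=\theta^{-3/4}$ and using (10) again,
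$$Z\le C\big(\theta^{3/8}+\theta^{3(\alpha-1)/8}\big)\rho. \tag{11}$$

By (10) and Lemma 1, $n\rho\ge c\,\theta^{1/2}n^{1/(2\alpha+3)}$. Let $2k_0$ equal the right-hand side, which does not depend on $t$. Take $W^1$ from Lemma 5 and $U$ from Lemma 6, and put $\Delta^1=W^1-W^*$. Since $W^1+U\in K_t$, (2) gives
$$\langle\xi,\Delta^1+U\rangle-\beta\|\Delta^1+U\|_n^2\le\hat R(W^*)-\hat R(W^1+U)\le\hat R(W^*)-\hat R(\hat W_t)\le Z .$$
Now $|\langle\xi,\Delta^1\rangle|\le Z$ and $\|\Delta^1\|_n^2\le4u^2/\varepsilon^2+Z$. Hence
$$c_1\rho\le\langle\xi,U\rangle-2\beta\|U\|_n^2\le(2+2\beta)Z+8\beta u^2/\varepsilon^2 .$$
By (10) and (11), this is impossible once $\theta$ is a small enough constant. The total failure probability is at most $4/n+C/k_0$. □

The minimum in (5) is easy to evaluate for *collinear* targets, by which we mean $W^*=(\nu_1e_1,\dots,\nu_me_1)$. Every $W$ satisfies $\gamma(W)\ge\max_l|\langle w_l,e_1\rangle|$, with equality if $W$ is collinear. For such a target, therefore,
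$$\delta_t(r)=t^2-\min\Big\{z^2:\ z\ge0,\ \frac{\lambda_1}m\sum_l(|\nu_l|-z)_+^2\le r^2\Big\}. \tag{12}$$

**Corollary 8.** *Suppose that $W^*$ satisfies condition (a) and $n\ge n_0$. With the probability stated in Theorem 7,*
$$\inf_{0\le t\le\tau}\big(R(\hat W_t)-R(W^*)\big)\ge c\,s_{n,m}.$$
*If $W^*$ is collinear, with $\nu_l=1/2$ for half of the tasks and $\nu_l=1/4$ for the rest, then on the same event $R(\hat W_{1/2})-R(W^*)\le Cs_{n,m}$.*

*Proof.* The lower bound follows from Theorem 7 and Lemma 1. In the example, $d_{1/2}=0$ and (12) gives $\delta_{1/2}(r)\le r\sqrt{2/\lambda_1}$. Substituting this in (5) gives $r_{1/2}^2\le Cs_{n,m}$. □

The example satisfies (a) with $\varepsilon=1/2$. To realize it, take the squared loss, $\sum_j\lambda_j\le1$, inputs $x^l=\sum_j\pm\sqrt{\lambda_j}\,e_j$ with independent fair signs, and $\mathbb E[y^l\mid x^l]=\nu_l\langle e_1,x^l\rangle$. Because the lower bound holds for all $t\le\tau$ at once, it also covers radii chosen from the data.

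Other targets give slower rates. Suppose that $m\ge n$. For $\nu_l=l/(2m)$ and $t=1/2$, condition (b) holds, and (12) shows that $\delta_t(r)$ has order $r^{2/3}$ in the relevant range. The excess risk then has order $n^{-(3\alpha+3)/(3\alpha+5)}$. For any target with $\gamma(W^*)\le t/2$, condition (b) holds and $\delta_t\ge3t^2/4$, so the order is $n^{-(\alpha+1)/(\alpha+2)}$.

We now return to Corollary 5 of [13]. For $W^*\in K_t$, the leading term of that bound is a constant times the fixed point $r^*$ of
$$\psi(r)=\frac{2L^3}\mu\,\mathbb E\sup_{W\in V_t(\sqrt r/L)}\frac1{mn}\sum_{i=1}^n\sigma_i\sum_{l=1}^m\langle w_l,x_i^l\rangle ,$$
where the Rademacher signs $\sigma_i$ are shared by the tasks. The function $\psi$ is sub-root [13, Lemma 4], so $\psi(r)\le r$ implies $r^*\le r$.

**Corollary 9.** *Suppose that $W^*\in K_t$ has weak tasks at radius $t$, and that $n\ge n_0$. With the probability stated in Theorem 7, $R(\hat W_t)-R(W^*)\ge c\,r^*$.*

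*Proof.* Replacing $W$ by $\Delta$ does not change the expectation defining $\psi$. Split each $x_i^l$ into its centered part and its mean. Conditionally on the signs, the vectors $\frac1n\sum_i\sigma_i(x_i^l-\mathbb Ex^l)$ form an admissible element. The means contribute at most $|\frac1n\sum_i\sigma_i|\,\|\Delta\|_\Sigma$. Hence
$$\psi(L^2r^2)\le C\big(\omega(V_t(r))+r/\sqrt n\big).$$
For $r=\Theta r_t$, Lemmas 1 and 3 bound the right-hand side by $C\Theta^{5/4}r_t^2$. This is at most $L^2r^2$ for a large constant $\Theta$. So $r^*\le Cr_t^2$, and Theorem 7 applies. □

Finally, we show that (1) is a limitation of the class $K_t$ and not of the data. Identify $W$ with the operator $\tilde W:\mathbb R^m\to H$ whose columns are $w_l/\sqrt m$, and write $\|\cdot\|_1$ for the trace norm. Replacing $\max_l\|v_l\|\le1$ by $\frac1m\sum_l\|v_l\|^2\le1$ in the definition of $K_t$ gives the larger class $\{\|\tilde W\|_1\le t\}$. The following proof uses the standard block decomposition for the trace norm.

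**Proposition 10.** *Let $W^*$ be collinear, and let $\mathcal C$ be a closed convex set with*
$$W^*\in\mathcal C\subseteq\{W:\ \|\tilde W\|_1\le\|\tilde W^*\|_1,\ \max_l\|w_l\|\le\tau\}.$$
*For $n\ge n_0$, with probability at least $1-4/n$, every minimizer $\hat W$ of $\hat R$ over $\mathcal C$ satisfies*
$$R(\hat W)-R(W^*)\le C\Big(\frac1n+(nm)^{-\frac{2\alpha}{2\alpha+1}}\Big).$$

*Proof.* Write $\tilde W^*=t\,e_1p^\top$, where $p\in\mathbb R^m$ is a unit vector and $t=\|\tilde W^*\|_1\le\tau$. Let $P$ and $Q$ be the projections onto $e_1$ and $p$. For $0<r\le1$ and $W\in\mathcal C\cap\mathcal B(r)$, put $r'=r/\sqrt{\lambda_1}$ and decompose
$$\tilde\Delta=P\tilde\Delta+(I-P)\tilde W(I-Q)+a\,p^\top,\qquad a=(I-P)\tilde\Delta p .$$

The first term has Hilbert-Schmidt norm at most $r'$, so $\langle e_1,\tilde Wp\rangle\ge t-r'$. Since
$$\|P\tilde WQ\|_1+\|(I-P)\tilde W(I-Q)\|_1\le\|\tilde W\|_1\le t,$$
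the second term also has Hilbert-Schmidt norm at most $r'$. For the third, $\|\tilde Wp\|\le t$ gives $\|a\|^2\le2tr'$, and we also have $\langle a,\Sigma a\rangle\le r^2$.

Let $\zeta$ be admissible. Then $\langle\zeta,\Delta\rangle$ is the Hilbert-Schmidt inner product of $\tilde\zeta$ and $\tilde\Delta$, and $\mathbb E\|\tilde\zeta\|_{HS}^2\le1/n$. The first two terms thus contribute at most $2r'/\sqrt n$ to the width. The vector $\tilde\zeta p$ has covariance at most $\Sigma/(nm)$. Splitting $a$ after coordinate $h=\lceil r^{-1/\alpha}\rceil$ bounds the third contribution by
$$r\sqrt{\frac h{nm}}+\sqrt{\frac{2tr'}{nm}\sum_{j>h}\lambda_j}\le\frac{C\,r^{1-1/(2\alpha)}}{\sqrt{nm}} .$$

Now take $r^2=\Theta\,(1/n+(nm)^{-2\alpha/(2\alpha+1)})$ with $\Theta\ge1$. Applying (7) with $x=\log n$ gives $Z(\mathcal C\cap\mathcal B(r))\le C\Theta^{-1/2}r^2$. For a large constant $\Theta$, inequality (9) with $d=0$ is false. So $\hat W\in\mathcal B(r)$, and (3) completes the proof. □

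The proposition applies to the example of Corollary 8, which gives the separation stated in the introduction. It also applies to $\mathcal C=K_t$ when $|\nu_l|=t$ for all $l$. Thus, for $m\ge n$, the estimator $\hat W_t$ learns collinear tasks of equal strength at the rate $1/n$. If half of those tasks are made half as strong, its best rate over all radii $t\le\tau$ becomes $n^{-(2\alpha+2)/(2\alpha+3)}$.

## Appendix A

We prove (6). The split into leading and trailing directions follows Mendelson [9]. The reduction to rank one is the Gaussian proof of the little Grothendieck inequality. Grothendieck's inequality is used for a similar purpose in [4, 12].

Take $P$ and $N$ from Lemma 2. If $N>2h$, then $r^2N/(2\lambda_{h+1})\le2\delta$. So in every case
$$r\sqrt N\le r\sqrt{2h}+2\sqrt{\delta\lambda_{h+1}}. \tag{13}$$

Let $F$ be the span of $e_1,\dots,e_h$ and the range of $P$. Let $\Pi$ be the projection onto $F$ that is orthogonal for the inner product $\langle\cdot,\Sigma\,\cdot\rangle$. Given an admissible $\zeta$, put $\zeta_l'=(I-\Pi)^*\zeta_l$. Since $(I-\Pi)P=0$,
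$$\langle\zeta,W\rangle=\langle\zeta,\Pi W^*\rangle+\langle\zeta,\Pi\Delta\rangle+\langle\zeta',(I-P)W\rangle .$$
The first term does not depend on $W$ and has mean zero.

For the second term, let $(f_k)$ be a basis of $F$ that is orthonormal for $\langle\cdot,\Sigma\,\cdot\rangle$. The Cauchy-Schwarz and Jensen inequalities give
$$\mathbb E\sup_{W\in V_t(r)}\langle\zeta,\Pi\Delta\rangle\le r\Big(\frac1m\sum_{l,k}\mathbb E\langle\zeta_l,f_k\rangle^2\Big)^{1/2}\le r\sqrt{\frac{N+h}n}. \tag{14}$$

For the third term, Lemma 2 gives $(I-P)W\in K_{\sqrt{2\delta}}$. Its supremum over $V_t(r)$ is therefore at most $\sqrt{2\delta}$ times
$$\sup_{\|T\|_{HS}\le1}\frac1m\sum_l\|T\zeta_l'\|,$$
where $T$ is symmetric. Let $g$ be a centered Gaussian vector with covariance $T^2$. Then $\|Tz\|=\sqrt{\pi/2}\;\mathbb E_g|\langle g,z\rangle|$ for every $z$, and $\mathbb E_g\|g\|\le1$. Hence
$$\sup_{\|T\|_{HS}\le1}\frac1m\sum_l\|T\zeta_l'\|\le\sqrt{\frac\pi2}\ \sup_{\|a\|\le1}\frac1m\sum_l|\langle a,\zeta_l'\rangle| .$$

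The vector $\Pi a$ is the best approximation to $a$ from $F$ in the norm defined by $\Sigma$, and $F$ contains $e_1,\dots,e_h$. Consequently
$$\mathbb E\langle\zeta_l',a\rangle^2\le\frac1n\big\langle(I-\Pi)a,\Sigma(I-\Pi)a\big\rangle\le\frac1n\sum_{j>h}\lambda_j\langle a,e_j\rangle^2 .$$
The $\zeta_l'$ are independent. Symmetrization over the tasks, followed by the contraction principle, gives
$$\begin{aligned}\mathbb E\sup_{\|a\|\le1}\frac1m\sum_l|\langle a,\zeta_l'\rangle|&\le\sup_{\|a\|\le1}\frac1m\sum_l\mathbb E|\langle a,\zeta_l'\rangle|+2\,\mathbb E\Big\|\frac1m\sum_l\sigma_l\zeta_l'\Big\|\\&\le\sqrt{\frac{\lambda_{h+1}}n}+2\sqrt{\frac1{nm}\sum_{j>h}\lambda_j}\,.\end{aligned}$$
Combining this with (13) and (14) proves (6).
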